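# SHORT PROOFS OF THE SIZE–DEFECT BOUNDS FOR LOCALLY PRIVATE INDEPENDENT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An edge-private algorithm that publishes a large vertex set must sometimes include both endpoints of an edge. Recent work calls such an edge a defect and proves upper and lower bounds on the expected number of defects. We give shorter proofs of both bounds, with no loss in constants or parameter range. The lower bound follows from one double count between graphs with consecutive numbers of edges. This removes the conditioning, the Chernoff bound, and the additive error of the original proof, and the result holds for every $n\ge2$. For the upper bound, selecting a vertex of degree $d$ with probability $1/(d+k)$ is already $\varepsilon$-locally edge-private when $k\ge1+1/\varepsilon$. The known guarantees therefore need neither added noise nor tail estimates. Applied after fixing the noise, the same calculation also proves the theorem for the original Laplace-based algorithm.

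## 1 INTRODUCTION

Differential privacy (DP) asks that neighbouring inputs produce nearly the same output distribution (Dwork et al., 2006). For graphs, edge-DP treats two inputs as neighbours when they disagree on a single edge. In its local version, edge-LDP, each vertex is a user who must privatize its own message to an untrusted curator (Qin et al., 2017; Imola et al., 2021).

Maximum independent set is a difficult problem for these models. If an edge-DP algorithm can select a pair of vertices, it can still select that pair when the two are adjacent. An output that is always independent thus has at most one vertex, as Gupta et al. (2010) observed in the language of vertex covers.

Anonymous (2027), which we call the *source paper*, allows the released set to induce edges, called *defects*, and proves two theorems. Its Theorem 3.2 bounds the size and defects of a one-bit local protocol. Its Theorem 4.1 shows that approximation ratio $r$ forces $\Omega(n/r^2)$ expected defects on some sparse graph. We prove both from first principles.

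### 1.1 Our contributions

**Sampling without added noise.** The source protocol perturbs each degree, shifts it to offset negative noise, and then tosses a biased coin. We show that the shift and the coin suffice for privacy (Proposition 3.1). A two-line calculation then gives the same size guarantee with a smaller defect bound (Theorem 3.2).

**The original sampler.** The source theorem concerns a specific algorithm, so we also prove it for that algorithm, improving the additive term from $1/n$ to $1/(2n)$ (Theorem 3.3). We charge defects to vertices before averaging over the noise. A single estimate for one vertex then gives both defect bounds, with no expansion of error terms over edges.

**A lower bound by double counting.** The source proof draws a graph from $G(n,1/n)$, which can fall outside the class on which the algorithm is guaranteed to work. It needs a lemma that conditions on all edges but one, a conditional estimate of the output size, a Chernoff bound, and a final step that absorbs the error for large $n$. We count over graphs with exactly $\lceil n/2\rceil-1$ and $\lceil n/2\rceil$ edges, and all four steps disappear (Theorem 4.1). The resulting bound has no error term, and the constant $1/32$ improves to $1/16$.

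### 1.2 Related work

**Independent sets with defects.** The source paper is the closest work, and we know of no other proof of its theorems. Section 3 keeps its use of the AM–GM inequality and its elementary bounds on $d/(d+k)^2$. For the original sampler, we also keep its Jensen estimate of the size and its noise cutoff at half the shift. Section 4 keeps its ideas of applying privacy to one selected pair, counting pairs by convexity, and using $\alpha(G)\ge n-|E|$.

**Degree-based sampling.** The sum $\sum_v1/(d_v+1)$ is the Caro–Wei bound on the independence number; see Boppana et al. (2018). Halldórsson and Konrad (2018) attain a constant fraction of it, without privacy, using degree-based sampling and one-bit messages. Obtaining privacy from a deterministic shift goes back at least to Gupta et al. (2010), whose vertex-cover algorithm picks vertices with probability proportional to degree plus a public weight. Proposition 3.1 applies that idea to inverse degrees.

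**Lower bounds under edge privacy.** Christiansen et al. (2026) prove lower bounds for defective colouring by inserting edges among vertices that may share a colour. Kamath et al. (2026) use randomly hidden edges to prove a lower bound for independent sets decoded from a private vertex subset. Our count between consecutive levels of the subset lattice is the classical one of Sperner (1928).

## 2 PRELIMINARIES

### 2.1 Notations

Graphs are simple and share a public vertex set $V$ of size $n\ge2$. For $G=(V,E)$, we write $d_v$ for the degree of $v$, $\bar d$ for the average degree, and $\alpha(G)$ for the independence number. The *defect count* $e(S)$ is the number of edges inside $S\subseteq V$. A random set $S$ has *approximation ratio* $r\ge1$ if $\mathbb E|S|\ge\alpha(G)/r$. Logarithms are to base $e$. For $k>0$, put

$$W(k)=\sum_{v\in V}\frac1{d_v+k}.$$

### 2.2 Differential privacy

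**Definition 2.1 (Edge privacy).** A mechanism $M$ is *$\rho$-edge-DP* if adding or deleting one edge of $G$ multiplies the probability of each event concerning $M(G)$ by at most $e^\rho$.

**Definition 2.2 (Local edge privacy).** In a noninteractive protocol, each user computes one message from its adjacency vector and independent randomness, and the curator computes the output from these messages. The protocol is *$\varepsilon$-edge-LDP* if flipping one bit of a user's vector multiplies the probability of each event concerning that user's message by at most $e^\varepsilon$.

### 2.3 The Laplace sampler

For $\varepsilon>0$, set

$$c=\Big\lceil\frac4\varepsilon\log n\Big\rceil,\qquad k_0=c+1+\frac1\varepsilon,\qquad \Sigma=W(k_0).$$

We call Algorithm 1 of the source paper the *Laplace sampler*. Independently, each user $v$ draws $L_v$ with density $\frac\varepsilon2e^{-\varepsilon|x|}$, joins $S$ with probability

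$$p_v=\frac1{\max(d_v+c+L_v,0)+1},$$

and reports its membership bit. Changing $d_v$ by one changes the density of $d_v+L_v$ by a factor of at most $e^\varepsilon$, so this protocol is $\varepsilon$-edge-LDP. We will use $\mathbb E|L_v|=1/\varepsilon$ and $\Pr(L_v<-t)=\frac12e^{-\varepsilon t}$ for $t\ge0$.

## 3 LOCALLY PRIVATE SAMPLING WITH AND WITHOUT NOISE

We begin by deleting the noise from the Laplace sampler.

> **Algorithm 1: One-bit sampling from shifted degrees**
>
> **Input:** An adjacency vector at each user; public $\varepsilon>0$ and $k\ge1+1/\varepsilon$.
>
> **Output:** The set $S=\{v:z_v=1\}$.
>
> Each user $v$ independently draws $z_v\sim\mathrm{Bernoulli}\big(1/(d_v+k)\big)$ and sends it to the curator.

**Proposition 3.1 (Privacy).** *Algorithm 1 is $\varepsilon$-edge-LDP.*

*Proof.* Neighbouring adjacency vectors give degrees $d$ and $d+1$. Put $x=d+k$. The ratios of the larger to the smaller probability, for the messages $1$ and $0$ respectively, are

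$$\frac{1/x}{1/(x+1)}=1+\frac1x,\qquad \frac{x/(x+1)}{(x-1)/x}=1+\frac1{x^2-1}.$$

Both are at most $1+1/(x-1)\le1+\varepsilon\le e^\varepsilon$. □

**Theorem 3.2 (Size and defects without noise).** *Algorithm 1 satisfies*

$$\mathbb E|S|=W(k),\qquad \mathbb E[e(S)]\le\min\Big\{\frac{W(2k)}2,\ \frac{|E|}{k^2}\Big\}.$$

*In particular, $k=k_0$ gives $\mathbb E|S|=\Sigma$ and $\mathbb E[e(S)]\le\min\{\Sigma/2,\ |E|/(c+1)^2\}$.*

*Proof.* Whenever vertices join independently with probabilities $p_v$, we have $\mathbb E|S|=\sum_vp_v$ and

$$\mathbb E[e(S)]=\sum_{uv\in E}p_up_v\le\sum_{uv\in E}\frac{p_u^2+p_v^2}2=\frac12\sum_vd_vp_v^2. \tag{3.1}$$

Take $p_v=1/(d_v+k)$. Since $(d+k)^2$ is at least both $d(d+2k)$ and $k^2$,

$$\frac12\sum_v\frac{d_v}{(d_v+k)^2}\le\min\Big\{\frac{W(2k)}2,\ \frac{|E|}{k^2}\Big\}. \tag{3.2}$$

The last assertion uses $W(2k_0)\le W(k_0)=\Sigma$. □

This already gives a one-bit protocol meeting the size and defect bounds of the source paper. The same two displays handle the Laplace sampler itself. The next statement is the source paper's Theorem 3.2, with $1/(2n)$ in place of $1/n$.

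**Theorem 3.3 (Size and defects with noise).** *For $n\ge8$ and $\varepsilon>0$, the Laplace sampler satisfies*

$$\mathbb E|S|\ge\Sigma,\qquad \mathbb E[e(S)]\le\min\Big\{\frac9{16}\Sigma,\ \frac{|E|}{(c/2+1)^2}\Big\}+\frac1{2n}.$$

*Proof.* Since $p_v\ge1/(d_v+c+1+|L_v|)$, Jensen's inequality gives $\mathbb E[p_v]\ge1/(d_v+k_0)$, which proves the size bound.

Put $k=c/2+1$. The quantity $d_vp_v^2$ is at most $d_v/(d_v+k)^2$ if $L_v\ge-c/2$, at most $1$ if $L_v\ge-c$, and at most $n$ always. As $e^{-\varepsilon c}\le n^{-4}$,

$$\mathbb E[d_vp_v^2]\le\frac{d_v}{(d_v+k)^2}+\frac1{2n^2}+\frac n{2n^4}\le\frac{d_v}{(d_v+k)^2}+\frac1{n^2}.$$

Apply (3.1) with the noise fixed, average over the noise, and use (3.2). This gives the claimed bound with $W(c+2)/2$ in place of $9\Sigma/16$. Finally, $n\ge8$ gives $1/\varepsilon\le c/8$, so $k_0\le\frac98(c+2)$ and $W(c+2)\le\frac98\Sigma$. □

**Corollary 3.4 (Sparse graphs).** *Let $n\ge8$. The Laplace sampler, and Algorithm 1 with $k=k_0$, have approximation ratio $\bar d+k_0=O(1+\bar d+\varepsilon^{-1}\log n)$. For fixed $\varepsilon$ and bounded average degree or degeneracy,*

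$$\mathbb E|S|=\Omega_\varepsilon(n/\log n),\qquad \mathbb E[e(S)]=O_\varepsilon(n/\log^2n).$$

*For fixed $\varepsilon$ and average degree or degeneracy $o(\log n)$, we have $e(S)/|S|\to0$ with high probability.*

*Proof.* Convexity gives $W(k)\ge n/(\bar d+k)\ge\alpha(G)/(\bar d+k)$. A $D$-degenerate graph has $\bar d\le2D$. The bounds in expectation now follow from Theorems 3.2 and 3.3, since $c=\Theta_\varepsilon(\log n)$. If $\bar d=o(\log n)$, the same theorems give $\mathbb E|S|\to\infty$ and $\mathbb E[e(S)]=o(\mathbb E|S|)$, so Proposition A.1 applies. □

**Choosing a smaller shift.** Algorithm 1 does not need a logarithmic shift. With $k=1+1/\varepsilon$, its approximation ratio is $\bar d+1+1/\varepsilon$, and its expected defect count is at most half its expected size.

## 4 LOWER BOUNDS ON THE DEFECT COUNT

For a mechanism $M$ that releases a vertex set, let $b_M(G)$ be its expected defect count on input $G$.

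**Theorem 4.1 (Lower bound without an error term).** *Let $n\ge2$ and $1\le r\le(n+1)/2$, and put $a=(n+1)/(2r)$. Let $M$ be $\rho$-edge-DP with approximation ratio $r$ on every $n$-vertex graph with at most $n$ edges. Then some graph $G$ with at most $\lceil n/2\rceil$ edges has*

$$b_M(G)\ge\frac{a(a-1)}{2\,(1+(n-1)e^\rho)}. \tag{4.1}$$

*If $r\le(n+1)/4$, then $b_M(G)\ge n/(16e^\rho r^2)$.*

This implies the source paper's Theorem 4.1. That theorem allows $G$ up to $n$ edges, subtracts $\binom n2e^{-(n-1)/6}$ from the right side of (4.1), and deduces $n/(32e^\rho r^2)$ for fixed $\rho$ and large $n$.

*Proof.* Put $N=\binom n2$ and $\ell=\lceil n/2\rceil$. Let $b$ be the maximum of $b_M$ over graphs with at most $\ell$ edges. For a vertex pair $f$, write $P_G(f)=\Pr(f\subseteq M(G))$, so that $b_M(G)=\sum_{f\in E(G)}P_G(f)$.

Let $H$ have $\ell-1$ edges. Deleting one endpoint of each edge shows that $\alpha(H)\ge n-\ell+1\ge(n+1)/2$, so $\mathbb E|M(H)|\ge a\ge1$. The function $x(x-1)/2$ is convex, and it is increasing for $x\ge1$. Jensen's inequality, followed by privacy for each nonedge $f$, gives

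$$\frac{a(a-1)}2\le\mathbb E\binom{|M(H)|}2=\sum_fP_H(f)\le b+e^\rho\sum_{f\notin E(H)}P_{H+f}(f).$$

Average this over all $\binom N{\ell-1}$ choices of $H$. Each pair $(G,f)$ with $|E(G)|=\ell$ and $f\in E(G)$ occurs exactly once as $(H+f,f)$. The average of the last sum is therefore

$$\binom N{\ell-1}^{-1}\sum_{|E(G)|=\ell}b_M(G)\le\frac{\binom N\ell}{\binom N{\ell-1}}\,b=\frac{N-\ell+1}\ell\,b\le(n-1)\,b.$$

Hence $a(a-1)/2\le(1+(n-1)e^\rho)\,b$, which is (4.1).

If $r\le(n+1)/4$, then $a\ge2$ and $a(a-1)/2\ge a^2/4\ge n^2/(16r^2)$. Dividing by $1+(n-1)e^\rho\le ne^\rho$ gives the last claim. □

**Corollary 4.2 (Local protocols).** *Suppose an $\varepsilon$-edge-LDP protocol has approximation ratio $r\le(n+1)/4$ on all $n$-vertex graphs with at most $n$ edges. Then its expected defect count is at least $n/(16e^{2\varepsilon}r^2)$ on one of these graphs.*

*Proof.* An edge affects only two of the independent messages, so the output is $2\varepsilon$-edge-DP and Theorem 4.1 applies. □

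**Tightness at every ratio.** Selecting each vertex independently with probability $1/r$ uses no private data. It gives expected size $n/r\ge\alpha(G)/r$ and expected defect count $|E|/r^2$. For fixed $\varepsilon$, the optimal worst-case defect count on graphs with at most $n$ edges is thus $\Theta_\varepsilon(n/r^2)$ throughout $1\le r\le(n+1)/4$.

## 5 CONCLUSION AND FUTURE WORK

Much of the length of the earlier proofs comes from randomness that can be removed. In the protocol, the membership coin provides privacy without Laplace noise. In the lower bound, fixing the number of edges keeps every graph inside the promised class. Our bounds on graphs with at most $n$ edges differ by a factor of $16e^{2\varepsilon}$, and we leave the exact dependence on $\varepsilon$ open.

## REPRODUCIBILITY STATEMENT

All proofs appear in full in Sections 3 and 4 and Appendix A. None invokes a result of the source paper or relies on computation.

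## A THE REALIZED DEFECT RATIO

The following step is needed only for the last sentence of Corollary 3.4. It follows the source paper's Proposition A.1, with Chebyshev's inequality in place of a Chernoff bound.

**Proposition A.1.** *Suppose $S$ has independent membership indicators, $\mu=\mathbb E|S|>0$, and $\mathbb E[e(S)]\le t^2\mu$ for some $t>0$. With probability at least $1-t-4/\mu$, the set $S$ is nonempty and $e(S)/|S|\le2t$.*

*Proof.* Independence gives $\operatorname{Var}|S|\le\mu$, so $\Pr(|S|<\mu/2)\le4/\mu$ by Chebyshev's inequality. Markov's inequality gives $\Pr(e(S)>t\mu)\le t$. The conclusion holds outside these two events. □
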